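# On the Average Drift at Optimum: Tight Rates for Federated Averaging with and without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. bounded the error of Federated Averaging (FedAvg) using one measure of data heterogeneity, the average drift at optimum $\rho$, under the assumption that every client is strongly convex. We remove this assumption and determine what $\rho$ guarantees. For strongly convex clients, we reduce their iterate-bias term by a factor of the condition number and prove that the new term is optimal. For convex clients, we obtain linear convergence to an optimal error floor when the global objective grows quadratically, and a tight sublinear bound otherwise. On least squares and logistic regression, the gradient dissimilarity term in the standard convex rate can be replaced by $\rho$ times the initial distance. On arbitrary convex problems with $H$ local steps, the noise and drift terms are larger by a factor of order $H$. No server optimizer that works from the averaged local models can avoid this factor.

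## 1 Introduction

In federated learning, many clients train a common model while their data stay local. The standard algorithm is FedAvg [1]: each client takes several stochastic gradient steps, and a server averages the resulting changes. Most of its guarantees deteriorate as the clients' gradients become less similar [2, 3, 4], although the algorithm often works well on very dissimilar clients.

Wang, Das, Joshi, Kale, Xu and Zhang [5] proposed an explanation. Clients that start at the global optimum may each move far away, while their average hardly moves. Wang et al. call this normalized average movement the *average drift at optimum*, denoted $\rho$. They find it close to zero on real tasks, and they bound the error of FedAvg using no other measure of heterogeneity.

Their theorem requires every client to be strongly convex. This fails even for linear regression once a client has fewer samples than features, and they leave the convex case as future work. One of their noise terms also exceeds its counterpart for homogeneous data by a factor of the condition number $\kappa$. We therefore ask: *what exactly does a small average drift guarantee?*

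**Contributions.** We answer this question with matching upper and lower bounds.

For strongly convex clients, Theorem 1 reduces the iterate-bias term of [5] by a factor of at least $\kappa$ and allows a wider range of learning rates. Linear speedup in the number $M$ of clients then begins after about $\kappa M$ rounds instead of $\kappa^2M$.

The same theorem covers clients that are only convex, with or without quadratic growth of the global objective. The bounds involve a number $\theta\ge1$ of *effective local steps*, introduced in Section 4. The value $\theta=1$ is always valid, so no assumption is added. For least squares and logistic regression with the usual learning rates, $\theta$ is of the order of the number $H$ of local steps, however the data are distributed.

Theorem 2 shows that each term of our bounds is attained by FedAvg. Theorem 3 shows that, in the convex case, the noise, bias and drift terms are optimal among all server rules that see the averaged local models. In particular, even when $\rho=0$, the statistical error can be $H$ times that of mini-batch SGD.

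## 2 Preliminaries and Related Work

**Problem Formulation.** We minimize $F=\mathbb E_c[F_c]$ on $\mathbb R^d$, where $\mathbb E_c$ is the uniform average over $M$ clients. Each $F_c$ is $L$-smooth and $\mu$-strongly convex, and $\mu=0$ is allowed. Fix a minimizer $w^*$ of $F$ and put $F^*=F(w^*)$. Let $\lambda\in[\mu,L]$ satisfy

$$F(w)-F^*\ge\frac\lambda2\|w-w^*\|^2\qquad\text{for all }w. \tag{1}$$

One can always take $\lambda=\mu$. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Clients sample independently of each other.

**Update Rule of FedAvg.** In round $t$, client $c$ takes $H$ steps of SGD from $w^{(t)}$ with learning rate $\eta$ and reaches $w_c^{(t,H)}$. The server sets

$$w^{(t+1)}=(1-\alpha)w^{(t)}+\alpha\,\mathbb E_c\big[w_c^{(t,H)}\big].$$

Throughout, $0<\eta\le1/L$ and $0<\alpha\le1$. We write $D=\|w^{(0)}-w^*\|$ and $\bar w^{(T)}=\frac1T\sum_{t<T}w^{(t)}$.

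Let $z_c^0=w^*$ and $z_c^{h+1}=z_c^h-\eta\nabla F_c(z_c^h)$ be the local gradient descent (GD) trajectory from the optimum. The average drift at optimum [5] is

$$\rho=\frac1{\eta H}\big\|\mathbb E_c[z_c^H]-w^*\big\|. \tag{2}$$

It depends on $\eta$ and $H$, but not on $\alpha$. In every statement below it is evaluated at the learning rate in use.

**Theoretical Analysis of FedAvg.** The closest result is Theorem 2 of [5]. For $\mu>0$, $\alpha\le1/4$ and $\eta\le\min\{1/L,1/(\mu H)\}$, and with that paper's variance and bias estimates inserted, it reads

$$\mathbb E\|w^{(T)}-w^*\|^2\le\Big(1-\frac{\alpha\eta H\mu}2\Big)^TD^2+\frac{4\alpha\eta\sigma^2}{\mu M}+\frac{20\eta^2L^2\sigma^2(H-1)}{\mu^2}+\frac{20\rho^2}{\mu^2}. \tag{3}$$

The third term comes from the *iterate bias* of Glasgow, Yuan and Ma [6], the gap between GD and the mean of SGD. Analyses based on gradient dissimilarity [2, 3, 4] have $\kappa=L/\mu$ in place of $\kappa^2$ in this term. However, they pay for $\zeta_*^2=\mathbb E_c\|\nabla F_c(w^*)\|^2$ or a larger quantity, which can be arbitrarily large when $\rho=0$. The recent convex bounds under second-order heterogeneity [7] also contain $\zeta_*$.

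Patel et al. [8, 9] proved that the convex rate of [3] is tight in terms of $\zeta_*$. They deduced that $\rho=0$ does not make FedAvg better than mini-batch SGD on convex problems. This leaves open how well FedAvg does when only $\rho$ is controlled. We know of no earlier bound on the objective gap in terms of $\rho$ alone for merely convex clients.

Contraction of the deterministic round map is well known [10, 11], and Mangold et al. [11] expand the stationary bias for strongly convex clients under higher-order smoothness. Dai and Yan [12] treat convex clients with a strongly convex average, for the drift-corrected methods SCAFFOLD and FedDyn.

## 3 Mismatch Between Zero Average Drift and Homogeneous Data

### 3.1 Overview of the Existing Analysis

The proof of (3) uses strong convexity of the clients to make each round a contraction. It then treats the iterate bias as an arbitrary gradient error of size $\eta L\sigma\sqrt H$, which costs the square of this size divided by $\mu^2$.

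The bias is not arbitrary, because the curvature that creates it also pulls trajectories together. Let $m_h$ and $V_h$ be the mean and variance of the difference between a client's SGD iterate and $z_c^h$. We prove that

$$\|m_{h+1}\|^2\le(1-\eta\mu)^2\|m_h\|^2+\frac{\eta L}2V_h. \tag{4}$$

The noise enters the squared distance additively, with no cross term to absorb. This saves the factor $\kappa$ and remains useful when $\mu=0$.

### 3.2 Motivating Example: Zero Drift but Only One Useful Step

A second difficulty appears when $\mu=0$. Let $\psi$ be the Huber function on $\mathbb R$ whose derivative is $Lw$ clipped to $[-1,1]$. Give half of the clients $\psi(w)+\zeta w$ and the other half $\psi(w)-\zeta w$, so that $F=\psi$.

Take $w$ in a bounded interval and $\zeta$ large. The first step sends the two groups into opposite linear regions of $\psi$, and all their later steps cancel in the average. The averaged model is exactly $w-\eta\psi'(w)$. Thus $\rho=0$, but $H$ local steps make the progress of one. If the gradients carry independent noise $\pm\sigma$, the noise of all $H$ steps still accumulates.

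## 4 Proposed Measure of Useful Local Work

The example suggests measuring how much curvature the clients retain while they drift. Define

$$f_{c,h}(u)=F_c(z_c^h+u)-F_c(z_c^h)-\langle\nabla F_c(z_c^h),u\rangle. \tag{5}$$

Each $f_{c,h}$ is $L$-smooth and $\mu$-strongly convex, with minimum value $0$ at $u=0$. The difference between a client's iterate and $z_c^h$ performs SGD on $f_{c,0},f_{c,1},\dots$ in turn. In these moving coordinates, all clients therefore share a minimizer. Comparison with the trajectory from $w^*$ comes from [5]. Bregman divergences at moving reference points were used for random reshuffling in [13].

Let

$$K=\min\Big\{H,\ \max\big\{1,\lfloor 1/(2\eta L)\rfloor\big\}\Big\}.$$

Then either $K=1$ or $\eta LK\le1/2$. Also, $K=H$ whenever $\eta\le1/(2LH)$.

**Definition 1 (Effective Local Steps).** A problem has $\theta$ effective local steps, where $1\le\theta\le K$, if

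$$\sum_{h<K}\mathbb E_c[f_{c,h}(u)]\ge\theta\,\big(F(w^*+u)-F^*\big)\qquad\text{for all }u.$$

**Lemma 1.** The following values are valid.

1. For every problem, $\theta=1$.
2. If all $F_c$ are quadratic, or if $w^*$ minimizes every $F_c$, then $\theta=K$.
3. If each $F_c$ is an average of logistic losses $\log(1+e^{-\langle a,w\rangle})$ with $\|a\|^2\le4L$, then $\theta=\max\{1,K/3\}$.

The statements for quadratic and logistic losses require no similarity between the clients' data.

## 5 Convergence Analysis

We use the notation

$$\bar H=\min\Big\{H,\frac1{\eta\mu}\Big\},\qquad \gamma=\eta\max\{\mu\bar H,\ \theta\lambda\},\qquad \chi=\min\{1,\ \eta L(H-1)\},$$

with $\bar H=H$ if $\mu=0$. The number $\gamma\in[0,1]$ measures the contraction in one round. The number $\chi$ is the share of the local noise that averaging over clients cannot remove. Proofs of the theorems are in the appendices.

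### 5.1 Main Results

**Theorem 1.** Let the clients be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and let the problem have $\theta$ effective local steps. Let $\eta\le1/L$, $\alpha\le1$ and $H,T\ge1$.

(a) If (1) holds with $\lambda>0$, then

$$\mathbb E\|w^{(T)}-w^*\|^2\le\Big(1-\frac{\alpha\gamma}2\Big)^TD^2+\frac{4\eta^2\sigma^2\bar H}{\gamma}\Big(\frac\alpha M+\chi\Big)+\frac{8\eta^2H^2\rho^2}{\gamma^2}. \tag{6}$$

(b) With no growth assumption,

$$\mathbb EF(\bar w^{(T)})-F^*\le\frac H\theta\left[\frac{D^2}{\alpha\eta HT}+\frac{\alpha\eta\sigma^2}M+\frac32\eta\sigma^2\chi+\alpha\eta HT\rho^2\right]. \tag{7}$$

**The Effects of Stochastic Noise.** In the setting of (3), we have $\bar H=H$ and $\gamma\ge\eta\mu H$. The right side of (6) is then at most

$$\Big(1-\frac{\alpha\eta H\mu}2\Big)^TD^2+\frac{4\alpha\eta\sigma^2}{\mu M}+\frac{4\eta\sigma^2}\mu\min\{1,\eta L(H-1)\}+\frac{8\rho^2}{\mu^2}. \tag{8}$$

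No term is larger than its counterpart in (3), and the third is smaller by a factor of at least $5\kappa$.

**Corollary 1 (Convergence Rate for Strongly Convex Functions).** Let $\mu,\sigma>0$ and $\Lambda=\ln(e+\mu^2D^2MHT/\sigma^2)$. With $\alpha=1$ and $\eta=\min\{\frac1L,\frac1{\mu H},\frac{2\Lambda}{\mu HT}\}$,

$$\mathbb E\|w^{(T)}-w^*\|^2\le e^{-\frac T2\min\{1,H/\kappa\}}D^2+\widetilde O\Big(\frac{\sigma^2}{\mu^2MHT}+\frac{\min\{\kappa,T\}\,\sigma^2}{\mu^2HT^2}\Big)+\frac{8\rho^2}{\mu^2}.$$

This follows by substitution in (8), using $e^{-\Lambda}D^2\le\sigma^2/(\mu^2MHT)$.

**The Effects of Data Heterogeneity.** The last term of (7) grows with $T$, because the drift can accumulate when there is no contraction. A smaller server learning rate controls this term without changing $\rho$ or $\theta$.

**Corollary 2 (Convergence Rate for Convex Functions).** Let $D>0$, $Q=\sigma^2/M+HT\rho^2$ and $\alpha=\min\{1,D/(\eta\sqrt{HTQ})\}$. Then

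$$\mathbb EF(\bar w^{(T)})-F^*\le\frac H\theta\left[\frac{D^2}{\eta HT}+\frac{2\sigma D}{\sqrt{MHT}}+\frac32\eta\sigma^2\chi+2\rho D\right]. \tag{9}$$

Indeed, this choice gives $\frac{D^2}{\alpha\eta HT}+\alpha\eta Q\le\frac{D^2}{\eta HT}+2D\sqrt{Q/(HT)}$.

Table 1 lists the resulting rates. Put $\eta_0=(D^2/(L\sigma^2H^2T))^{1/3}$. The third row uses $\eta=\min\{1/(2LH),\eta_0\}$, and the fourth uses $\eta=\min\{1/L,\eta_0\}$.

| Result | Problems | Objective gap |
|---|---|---|
| Upper bound [3] | convex | $LD^2/T+\mathcal N+(L\zeta_*^2D^4)^{1/3}/T^{2/3}$ |
| Lower bound [9] (last iterate) | convex, $\rho=0$ | $LD^2/T+\mathcal N$ |
| Corollary 2 | least squares, logistic | $LD^2/T+\mathcal N+\rho D$ |
| Corollary 2 | convex | $LD^2/T+H\mathcal N+H\rho D$ |

*Table 1: Convex rates up to constants, where $\mathcal N=\frac{\sigma D}{\sqrt{MHT}}+\frac{(L\sigma^2D^4)^{1/3}}{H^{1/3}T^{2/3}}$. The last two rows hold for arbitrarily large $\zeta_*$. The first row can be better when $\zeta_*$ is small.*

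### 5.2 Matching Lower Bounds

In this subsection $M$ is even, $H\ge2$, and $\theta$ is a positive integer with $\theta\le\max\{1,K/2\}$. Fix all parameters. Let $\mathcal P_{\mu,\lambda}$ be the class of one-dimensional problems that satisfy the assumptions of Section 2, have $\theta$ effective local steps, and have average drift at most $\rho$ and initial distance at most $D$. For $\theta=1$, the condition on effective steps is no restriction. The symbols $\gtrsim$ and $\lesssim$ hide universal positive constants.

**Theorem 2.** The bounds of Theorem 1 are attained in the following sense.

(a) If $0\le\mu\le\lambda\le L/4$, $\lambda>0$ and $T\ge1/(\alpha\gamma)$, then some problem in $\mathcal P_{\mu,\lambda}$ has

$$\mathbb E\|w^{(T)}-w^*\|^2\gtrsim(1-2\alpha\gamma)_+^{2T}D^2+\frac{\eta^2\sigma^2\bar H}{\gamma}\Big(\frac\alpha M+\chi\Big)+\frac{\eta^2H^2\rho^2}{\gamma^2}.$$

(b) If $T\ge4/(\alpha\eta\theta L)$, then for some problem in $\mathcal P_{0,0}$ the gap $\mathbb EF(\bar w^{(T)})-F^*$ is at least a universal constant times the right side of (7).

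The conditions on $T$ exclude only the initial phase, in which the first terms of (6) and (7) are still at least of order $D^2$ and $LD^2$. Taking $\lambda=\mu$ shows that the dependence on $\kappa$ in (8) is optimal.

One might hope to do better with server momentum or an adaptive server optimizer [14]. Define a *server rule* as follows. In each of $T$ rounds, it chooses a point and receives the average of the clients' models after $H$ steps of SGD from that point with learning rate $\eta$. It then outputs a point $\hat w$. The rule may be randomized, and it may use $w^{(0)}$, the parameters of the class and all earlier replies.

**Theorem 3.** Let $H\ge6$. For every $T\ge1$ and every server rule, some problem in $\mathcal P_{0,0}$ has

$$\mathbb EF(\hat w)-F^*\gtrsim\min\left\{LD^2,\ \frac H\theta\Big[\frac{\sigma D}{\sqrt{MHT}}+\eta\sigma^2\chi+\rho D\Big]\right\}.$$

These are the last three terms of (9), and returning $w^{(0)}$ has error at most $LD^2/2$. Hence the better of tuned FedAvg and this trivial rule is minimax optimal whenever the first term of (9) does not dominate. This holds, for example, for all $T\ge MD^2/(\eta^2\sigma^2H)$.

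The middle term shows that the iterate bias loses information. Its proof constructs two problems with zero drift and different minimizers whose replies have the same distribution on an arbitrarily large interval of queries.

### 5.3 Extensions

The following variants of Theorem 1 are justified in Appendix B.3.

(1) *Unequal Weights.* For client weights $p_c$, replace $1/M$ by $\sum_cp_c^2$.

(2) *Small Iterate Bias.* Suppose that, from every starting point, the expected average of the local SGD models is within $\eta H\delta$ of the average of the local GD models. Then Theorem 1 also holds with $\chi$ replaced by $0$ and $\rho$ by $\rho+\delta$. This retains the instance-dependent treatment of the bias in [5]. For quadratic clients, $\delta=0$.

(3) *Clients with Few Samples.* Suppose $F_c(w)$ depends only on an orthogonal projection $\Pi_cw$ and is $\mu_c$-strongly convex on the range of $\Pi_c$. Then (6) holds with $\bar H=H$ and with $\gamma$ the smallest eigenvalue of $\mathbb E_c[\min\{1,\eta\mu_cH\}\Pi_c]$, provided it is positive. The contraction can therefore keep improving for $H>K$, although no client need be strongly convex.

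## 6 Concluding Remarks

The average drift at optimum controls FedAvg without strong convexity of the clients. With strong convexity, zero drift gives the noise terms known for homogeneous data in squared distance, including their dependence on $\kappa$. Without it, the noise and drift terms are multiplied by $H/\theta$. This factor is constant for least squares and logistic regression when $\eta\le1/(2LH)$, and it equals $H$ in the worst case.

Our results assume full participation, and the general convex bound concerns the averaged iterate. The hard instances depend on $\eta$ and $H$ and have very large $\zeta_*$, so they do not determine the rate when $\rho$ and $\zeta_*$ are both bounded. We also do not claim that the first term of (9) is optimal among all server rules.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

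[2] A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for local SGD on identical and heterogeneous data. AISTATS, 2020.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[4] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[5] J. Wang, R. Das, G. Joshi, S. Kale, Z. Xu, T. Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022. Journal version in TMLR, 2024. We quote the arXiv version.

[6] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.

[7] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

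[8] K. K. Patel et al. On the still unreasonable effectiveness of federated averaging for heterogeneous distributed learning. ICML Workshop on Federated Learning and Analytics in Practice, 2023.

[9] K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.

[10] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.

[11] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. AISTATS, 2025.

[12] S. Dai, M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

[13] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

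[14] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[15] F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.

## Appendix A. Proof of Lemma 1

Since $\nabla F(w^*)=0$, we have $\mathbb E_c[f_{c,0}(u)]=F(w^*+u)-F^*$. All $f_{c,h}$ are nonnegative, which proves the first claim. In both cases of the second claim, $f_{c,h}=f_{c,0}$ for every $h$.

For the third claim, the loss $\ell(x)=\log(1+e^{-x})$ satisfies $|\ell'|\le1$ and $|\ell'''|\le\ell''$, the property exploited in [15]. The first inequality gives $\|z_c^h-w^*\|\le2\eta h\sqrt L$, so $|\langle a,z_c^h-w^*\rangle|\le4\eta Lh$ for every data vector $a$. The second then gives

$$\nabla^2F_c(z_c^h+u)\succeq e^{-4\eta Lh}\,\nabla^2F_c(w^*+u)\qquad\text{for all }u.$$

Integrating twice yields $f_{c,h}\ge e^{-4\eta Lh}f_{c,0}$. By Jensen's inequality, $\sum_{h<K}e^{-4\eta Lh}\ge Ke^{-2\eta L(K-1)}\ge K/3$. ∎

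## Appendix B. Proof of Theorem 1

Put $q=1-\eta\mu$, $v=\eta^2\sigma^2\bar H$ and $\beta=\eta H\rho$. We use the standard fact that a convex $\ell$-smooth function $f$ satisfies

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\ell}\|\nabla f(x)-\nabla f(y)\|^2. \tag{10}$$

Adding (10) to the same inequality with $x$ and $y$ exchanged gives co-coercivity of $\nabla f$.

### B.1 Preliminaries

Fix a client, drop its index, and condition on the starting point $w=w^*+u$. Let $u_h$ be its $h$-th SGD iterate minus $z^h$. By (5),

$$u_0=u,\qquad u_{h+1}=u_h-\eta\nabla f_h(u_h)-\eta\xi_h,$$

where the $\xi_h$ are martingale differences with conditional second moments at most $\sigma^2$. Let $m_h=\mathbb Eu_h$ and $V_h=\mathbb E\|u_h-m_h\|^2$.

**Lemma 2.** We have $V_H\le v$ and

$$\|m_H\|^2\le\min\Big\{q^{2H}\|u\|^2,\ \ \|u\|^2-2\eta\sum_{h<K}f_h(u)\Big\}+\frac32\chi v.$$

*Proof.* **Step 1: second moments.** Write $f_h=\frac\mu2\|\cdot\|^2+\phi_h$. Then $\phi_h$ is convex and $\ell$-smooth with $\ell=L-\mu$, and $\nabla\phi_h(0)=0$. Also $\eta\ell\le q$. By co-coercivity, the gradient step $x\mapsto qx-\eta\nabla\phi_h(x)$ is $q$-Lipschitz, and it fixes $0$. Hence

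$$V_{h+1}\le q^2V_h+\eta^2\sigma^2,\qquad \mathbb E\|u_{h+1}\|^2\le q^2\,\mathbb E\|u_h\|^2+\eta^2\sigma^2.$$

Since $V_0=0$, we get $V_h\le\eta^2\sigma^2\sum_{j<h}q^{2j}\le v$ for $h\le H$. Now run the second recursion from step $k$, where $\mathbb E\|u_k\|^2=\|m_k\|^2+V_k$. This gives

$$\|m_H\|^2\le q^{2(H-k)}\|m_k\|^2+\eta^2\sigma^2\sum_{j<H}q^{2j}\le q^{2(H-k)}\|m_k\|^2+v. \tag{11}$$

**Step 2: proof of (4).** If $\ell=0$, then $m_{h+1}=qm_h$. Otherwise let $g=\nabla\phi_h(u_h)$ and $\bar g=\mathbb Eg$. Co-coercivity and Young's inequality give

$$\begin{aligned}\langle\bar g,m_h\rangle&=\mathbb E\langle g,u_h\rangle-\mathbb E\langle g-\bar g,u_h-m_h\rangle\\&\ge\frac1\ell\mathbb E\|g\|^2-\frac1\ell\mathbb E\|g-\bar g\|^2-\frac\ell4V_h=\frac1\ell\|\bar g\|^2-\frac\ell4V_h.\end{aligned}$$

Since $m_{h+1}=qm_h-\eta\bar g$,

$$\|m_{h+1}\|^2\le q^2\|m_h\|^2-\Big(\frac{2q\eta}\ell-\eta^2\Big)\|\bar g\|^2+\frac{q\eta\ell}2V_h,$$

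which implies (4). Combining (4) with (11), for every $k\le H$,

$$\|m_H\|^2\le q^{2(H-k)}\|m_k\|^2+\min\Big\{v,\ \eta L\sum_{k\le h<H}V_h\Big\}. \tag{12}$$

For $k=0$ the minimum is at most $\chi v$, because $V_0=0$. This proves the first bound of the lemma.

**Step 3: the first $K$ steps.** Apply (10) to $f_h$ with $x=0$ and smoothness constant $L$, and combine it with the smoothness upper bound for $f_h(u)$ around $y$. For every $y$,

$$f_h(u)\le\langle\nabla f_h(y),u\rangle-\frac1{2L}\|\nabla f_h(y)\|^2+\frac L2\|u-y\|^2.$$

Let $G_h=\mathbb E\nabla f_h(u_h)$ and $\Gamma=\sum_{h<K}\|G_h\|^2$. Since $u-m_h=\eta\sum_{j<h}G_j$, we have $\|u-m_h\|^2\le\eta^2h\Gamma$ for $h\le K$. Setting $y=u_h$ and taking expectations gives, for $h<K$,

$$\langle G_h,u\rangle\ge f_h(u)+\frac1{2L}\|G_h\|^2-\frac L2\big(\eta^2h\Gamma+V_h\big).$$

Therefore

$$\begin{aligned}\|m_K\|^2&\le\|u\|^2-2\eta\sum_{h<K}\langle G_h,u\rangle+\eta^2K\Gamma\\&\le\|u\|^2-2\eta\sum_{h<K}f_h(u)+\eta L\sum_{h<K}V_h-\frac{\eta\Gamma}L\Big[1-\eta LK-\frac{\eta^2L^2K(K-1)}2\Big].\end{aligned}$$

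The bracket is nonnegative, since either $K=1$ or $\eta LK\le1/2$. Insert this estimate into (12) with $k=K$, after bounding $q$ by $1$. The noise terms total at most $\eta L(H-1)v$. They also total at most $\eta L(K-1)v+v\le\frac32v$. This proves the second bound. ∎

### B.2 Main Proof

Let $u=w^{(t)}-w^*$ and $y_t=(1-\alpha)u+\alpha\,\mathbb E_c[u_{c,H}]$. By the update rule and (2),

$$w^{(t+1)}-w^*=y_t+\alpha\big(\mathbb E_c[z_c^H]-w^*\big),\qquad\text{so}\qquad\|w^{(t+1)}-w^*\|\le\|y_t\|+\alpha\beta. \tag{13}$$

Write $\mathbb E_t$ for the expectation given the start of round $t$. Independence of the clients and convexity of the squared norm give

$$\mathbb E_t\|y_t\|^2\le(1-\alpha)\|u\|^2+\alpha\,\mathbb E_c\|m_{c,H}\|^2+\frac{\alpha^2v}M.$$

Put $\nu=\alpha v(\frac\alpha M+\frac32\chi)$. Lemma 2 and Definition 1 yield

$$\mathbb E_t\|y_t\|^2\le\|u\|^2-\alpha\max\Big\{(1-q^{2H})\|u\|^2,\ 2\eta\theta\big(F(w^{(t)})-F^*\big)\Big\}+\nu. \tag{14}$$

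Let $a_t=(\mathbb E\|w^{(t)}-w^*\|^2)^{1/2}$.

**Part (a).** Since $\eta\mu\bar H\le1$, we have $1-q^{2H}\ge1-e^{-2\eta\mu\bar H}\ge\frac56\eta\mu\bar H$. Together with (1), this shows that the maximum in (14) is at least $\frac56\gamma\|u\|^2$. Square (13) using Young's inequality with parameter $\alpha\gamma/3\le1/3$:

$$\begin{aligned}a_{t+1}^2&\le\Big(1+\frac{\alpha\gamma}3\Big)\Big[\Big(1-\frac{5\alpha\gamma}6\Big)a_t^2+\nu\Big]+\Big(1+\frac3{\alpha\gamma}\Big)\alpha^2\beta^2\\&\le\Big(1-\frac{\alpha\gamma}2\Big)a_t^2+\frac43\nu+\frac{4\alpha\beta^2}\gamma.\end{aligned}$$

Unrolling gives $a_T^2\le(1-\frac{\alpha\gamma}2)^TD^2+\frac{8\nu}{3\alpha\gamma}+\frac{8\beta^2}{\gamma^2}$, which implies (6).

**Part (b).** Let $S_t=2\alpha\eta\theta\sum_{j<t}(\mathbb EF(w^{(j)})-F^*)$ and $A_t=\sqrt{a_t^2+S_t}$. By (13) and Minkowski's inequality, $a_{t+1}\le(\mathbb E\|y_t\|^2)^{1/2}+\alpha\beta$. For $S\ge0$, the function $x\mapsto\sqrt{x^2+S}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence (14) gives

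$$A_{t+1}\le\sqrt{\mathbb E\|y_t\|^2+S_{t+1}}+\alpha\beta\le\sqrt{A_t^2+\nu}+\alpha\beta.$$

The same Lipschitz property and induction give $A_T\le\sqrt{D^2+T\nu}+T\alpha\beta$. Thus

$$S_T\le2D^2+2T\nu+2T^2\alpha^2\beta^2.$$

Divide by $2\alpha\eta\theta T$, and use $\bar H\le H$ and the convexity of $F$. This gives (7). ∎

### B.3 The Extensions

For unequal weights, the variance of $\mathbb E_c[u_{c,H}]$ is at most $v\sum_cp_c^2$, and nothing else changes.

For small iterate bias, move the averaged bias from $y_t$ into the second summand of (13), whose norm is then at most $\alpha\eta H(\rho+\delta)$. The new $y_t$ has the same conditional variance. Its conditional mean is the one produced by local GD, to which Lemma 2 applies with $\sigma=0$.

For clients with few samples, $(I-\Pi_c)u_{c,h}$ is a martingale, so its mean is constant. Applying Lemma 2 on the range of $\Pi_c$ gives

$$\|m_{c,H}\|^2\le\|u\|^2-\tfrac56\min\{1,\eta\mu_cH\}\|\Pi_cu\|^2+\tfrac32\chi\eta^2\sigma^2H.$$

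Average over the clients and continue as in part (a).

## Appendix C. Construction of the Hard Instances

We show that heterogeneous clients can simulate a different objective at each local step, with any prescribed drift. The assumptions of Section 5.2 are in force. They imply $\theta\le H/2$ and $\eta L\theta\le1$.

A *reduced problem* consists of:

- a point $w^*\in\mathbb R$ and a shift $b\in\mathbb R$;
- functions $g_0,\dots,g_{H-1}:\mathbb R\to\mathbb R$ that vanish at $w^*$, have all difference quotients in $[\mu,L]$, and satisfy $g_0=\dots=g_{\theta-1}$;
- for each step $h$ and point $x$, a centered noise law of variance at most $\eta^2\sigma^2$.

On a query $w$, each client independently runs

$$x_0=w,\qquad x_{h+1}=x_h-\eta g_h(x_h)+\varepsilon_h,$$

where $\varepsilon_h$ is drawn from the law for $(h,x_h)$. The *reply* is $b$ plus the average of the $M$ values of $x_H$.

**Lemma 3.** Let $\mu\le L/4$. For every reduced problem and every $R>0$, there is a federated problem with $L$-smooth, $\mu$-strongly convex clients and gradient variance at most $\sigma^2$ such that:

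1. $F'=g_0$ on $W=[w^*-R,w^*+R]$, and $F''\ge L/4$ almost everywhere outside $W$. In particular, $w^*$ minimizes $F$.
2. The average drift at optimum is $|b|/(\eta H)$.
3. The problem has $\theta$ effective local steps.
4. The two problems can be coupled so that the averaged local model equals the reply whenever all clients' points $x_0,\dots,x_{H-1}$ lie in $W$.

*Proof.* Translate so that $w^*=0$. Let $\psi_h(x)=g_h(x)-\frac L2x$ on $[-R,R]$, extended continuously by constants on both sides. For $s\in\{+1,-1\}$ and $h<H$, set

$$k_s^h=\sum_{0\le j<h}\psi_j(sR)-\sum_{1\le j\le h}\psi_j(-sR).$$

For parameters $\zeta$ and $a$, define $z_s^0=0$ and

$$z_s^{h+1}=\Big(1-\frac{\eta L}2\Big)z_s^h+\eta\big(s\zeta-k_s^h-a\,\mathbf 1\{s=1,\ h=H-1\}\big). \tag{15}$$

Then $z_s^h$ equals $s\eta\zeta\sum_{j<h}(1-\eta L/2)^j$ plus a term independent of $\zeta$. So $z_1^H+z_{-1}^H$ is independent of $\zeta$ and is affine in $a$ with slope $-\eta$. Fix $a$ so that this sum is $2b$.

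Let $\Delta=\frac13\min_{s,h}s(z_s^{h+1}-z_s^h)$. It tends to infinity with $\zeta$, and we take $\zeta$ so large that $\Delta>R$. Let $\varrho$ increase linearly from $0$ to $1$ on the middle third of $[z_1^{H-2},z_1^{H-1}]$ and be constant on either side. For each sign $s$, give half of the clients a function $F_s$ with

$$F_s'(x)=-s\zeta+\frac L2x+\psi_0(x)+\sum_{h=1}^{H-1}\big[\psi_h(x-z_s^h)-\psi_h(-sR)\big]+a\,\mathbf 1\{s=1\}\,\varrho(x).$$

Evaluating at $x=z_s^h$ shows that (15) is the GD trajectory of $F_s$ from $0$. Moreover,

$$f_{s,h}'(u)=\frac L2u+\psi_h(u)\qquad\text{for }|u|\le\Delta, \tag{16}$$

and the right side equals $g_h(u)$ for $|u|\le R$.

On the disjoint windows $z_s^h+[-R,R]$, the slopes of $F_s'$ lie in $[\mu,L]$. Elsewhere they equal $L/2$, except on the ramp, where they tend to $L/2$ as $\zeta\to\infty$. So $F_s$ is $L$-smooth and $\mu$-strongly convex for large $\zeta$.

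We have $F_s'=-s\zeta+g_0$ on $[-R,R]$, and $F_s''(x)=L/2$ when $sx<-R$. This proves claim 1. Claim 2 follows from the choice of $a$.

Claim 3 is automatic if $\theta=1$, so assume $2\le\theta\le K/2$. It suffices to show that $\sum_{h<K}f_{s,h}\ge\theta f_{s,0}$. For $|u|\le\Delta$, this follows from (16), since the first $\theta$ functions agree there and the others are nonnegative. For all $u$, we have $|f_{s,h}(u)-\frac L4u^2|\le C|u|$ with $C$ independent of $\zeta$. Hence $f_{s,h}(u)\ge\frac12f_{s,0}(u)$ for all $|u|>\Delta$ once $\zeta$ is large, which completes claim 3.

Finally, at a point $z_s^h+x$ with $|x|\le R$, let the gradient noise be $-\varepsilon/\eta$, where $\varepsilon$ has the law for $(h,x)$. Use no noise elsewhere. By (16) and induction, the local iterates are $z_s^h+x_h$ while the reduced iterates stay in $W$. Averaging at $h=H$ proves claim 4. ∎

Below we write $\bar\chi=\min\{1,\eta LH\}$. This number is at least as large as each of $\chi$, $\gamma$ and $\eta L\theta$.

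## Appendix D. Proof of Theorem 2

We use two reduced problems with $w^*=0$ and $w^{(0)}=D$. Their noise is bounded, so we can choose $R$ larger than every iterate reachable in $T$ rounds. Both have $g_0(x)=\lambda x$. Lemma 3 therefore realizes them exactly in $\mathcal P_{\mu,\lambda}$, with $F(w)-F^*=\frac\lambda2w^2$ on $[-R,R]$. Each term of the lower bound is attained by one of the two problems, so one of them attains a constant fraction of the sum.

Keep $q$, $v$ and $\beta$ from Appendix B, and let $n=\lfloor\bar H/2\rfloor$. Since $\bar H\ge2$, we have $n\ge\bar H/4$. Bernoulli's inequality gives

$$q^n\ge\tfrac12,\qquad(1-\eta\lambda)^\theta q^n\ge\tfrac38. \tag{17}$$

The number $r=(1-\eta\lambda)^\theta q^{H-\theta}$ satisfies $1-r\le\min\{1,\eta\theta\lambda+\eta\mu H\}\le2\gamma$.

We also need an elementary estimate. If $\tau\in[0,1]$, $1-\tau\le3\alpha\gamma$ and $t\ge1/(2\alpha\gamma)$, then

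$$\sum_{j<t}\tau^j\ge\sum_{j<t}\tau^{2j}\ge\frac1{24\alpha\gamma}, \tag{18}$$

because $\tau^{2j}\ge1/2$ for $0\le j\le1/(12\alpha\gamma)$.

### D.1 Initial Error, Variance and Drift

Take $g_h(x)=\lambda x$ for $h<\theta$ and $g_h(x)=\mu x$ afterwards. Let $b=\beta$, and let $\varepsilon_h=\pm\eta\sigma$ with equal probabilities. With $\tau=1-\alpha(1-r)$,

$$w^{(t+1)}=\tau w^{(t)}+\alpha\beta+\alpha N_t,$$

where the $N_t$ are independent and centered. By (17), each of a client's last $n$ noise variables enters $x_H$ with coefficient at least $3/8$. Hence $\operatorname{Var}N_t\gtrsim v/M$. For $t\ge1/(2\alpha\gamma)$, (18) gives

$$\mathbb Ew^{(t)}\ge(1-2\alpha\gamma)_+^tD+\frac\beta{24\gamma},\qquad\operatorname{Var}w^{(t)}\gtrsim\frac{\alpha v}{M\gamma}. \tag{19}$$

### D.2 Iterate Bias

We use a piecewise quadratic, as in [6], together with rare large noise values. Keep the functions above for $h<H-n$. In the last $n$ steps, take $g_h(x)=\mu x$ for $x\ge0$ and $g_h(x)=Lx$ for $x<0$. Let $b=0$ and $p=\gamma/(2n\bar\chi)$, so that $np\le1/2$. There is noise only in the steps $H-2n\le h<H-n$, where

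$$\varepsilon_h=\begin{cases}\eta\sigma\sqrt{p/(1-p)}&\text{with probability }1-p,\\-\eta\sigma\sqrt{(1-p)/p}&\text{with probability }p.\end{cases}$$

From a query $w$, we have $x_{H-n}=r'w+Z$, where $r'=r/q^n\le1$ and $Z$ is a centered weighted sum of these variables. The last $n$ steps give

$$x_H=q^nx_{H-n}+\omega\max\{-x_{H-n},0\},\qquad\omega=q^n-(1-\eta L)^n.$$

Here $\omega\le\min\{q^n,\bar\chi\}$. Since $(1-\eta L)/q\le1-\eta(L-\mu)$, we also have

$$\omega\ge\tfrac12\big(1-e^{-3\eta L\bar H/16}\big)\gtrsim\bar\chi.$$

Let $A$ be the event that at least one noise variable takes its second value. Then $\Pr(A)\le np\le1/2$. Off $A$, (17) gives $Z\ge\frac38n\eta\sigma\sqrt p$. Using $\mathbb EZ=0$,

$$\mathbb E\max\{-x_{H-n},0\}\ge-\mathbb E[x_{H-n}\mathbf 1_A]=-\Pr(A)r'w+\mathbb E[Z\mathbf 1_{A^c}]\ge-\Pr(A)r'w+\tfrac3{16}n\eta\sigma\sqrt p.$$

Consequently,

$$\mathbb Ew^{(t+1)}\ge\tau'\,\mathbb Ew^{(t)}+\tfrac3{16}\alpha\omega n\eta\sigma\sqrt p,\qquad\tau'=1-\alpha+\alpha r'\big(q^n-\omega\Pr(A)\big).$$

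We have $\tau'\in[0,1]$ and $1-\tau'\le\alpha(2\gamma+\gamma/2)$. Also $\omega n\eta\sigma\sqrt p\gtrsim\sqrt{v\gamma\bar\chi}$. By (18),

$$\mathbb Ew^{(t)}\gtrsim\sqrt{v\chi/\gamma}\qquad\text{for }t\ge1/(2\alpha\gamma). \tag{20}$$

The estimates (19) and (20) at $t=T$ prove part (a).

### D.3 The Convex Case

Use the same two problems with $\mu=0$ and curvature $\lambda=1/(\alpha\eta\theta T)\le L/4$. They belong to $\mathcal P_{0,0}$. Now $\alpha\gamma=1/T$ and $T\ge4$.

In both problems, all the means $\mathbb Ew^{(t)}$ are nonnegative. At least a third of the indices $t<T$ satisfy $t\ge T/2$, and $(1-2/T)^T\ge1/16$. Thus (19) gives $\mathbb E\bar w^{(T)}\gtrsim D+\beta/\gamma$ in the first problem, and (20) gives $\mathbb E\bar w^{(T)}\gtrsim\sqrt{v\chi/\gamma}$ in the second.

In the first problem, $N_j$ enters $\bar w^{(T)}$ with coefficient at least $\alpha(T-1-j)/(16T)$. Hence $\operatorname{Var}\bar w^{(T)}\gtrsim\alpha^2Tv/M=\alpha v/(M\gamma)$. One of the two problems therefore satisfies

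$$\mathbb EF(\bar w^{(T)})-F^*\gtrsim\lambda\Big[D^2+\frac v\gamma\Big(\frac\alpha M+\chi\Big)+\frac{\beta^2}{\gamma^2}\Big].$$

Substituting $\lambda$, $\gamma$, $v$ and $\beta$ proves part (b). ∎

## Appendix E. Proof of Theorem 3

Take $w^{(0)}=0$, $\mu=0$ and $D>0$. It suffices to prove the bound for each of the three terms separately, and we may assume that the term under consideration is positive.

We use Le Cam's two-point method. Consider a reduced problem with minimizer $D$, and its mirror image under $x\mapsto-x$. Suppose the laws of $\hat w$ in these two problems are within total variation distance $1/2$. Then, in one of them, $\hat ww^*\le0$ with probability at least $1/4$.

Choose $R\ge D$ so that, with probability at least $7/8$, all iterates in the $T$ rounds of that reduced problem stay within distance $R$ of $w^*$. In the federated problem of Lemma 3, the event $\hat ww^*\le0$ then has probability at least $1/8$. Convexity gives

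$$\mathbb EF(\hat w)-F^*\ge\frac18\big(F(0)-F^*\big)=\frac18\int_0^D|g_0(x)|\,dx, \tag{21}$$

where $g_0$ refers to the problem with minimizer $D$.

### E.1 Drift

Take $g_h(x)=\ell(x-D)$ for $h<\theta$ and $g_h=0$ afterwards, where $\ell=\min\{L,H\rho/(\theta D)\}$. Use no noise. Let $r=(1-\eta\ell)^\theta$ and $b=-(1-r)D$, so that $|b|\le\eta H\rho$.

The reply to $w$ is $rw$, both in this problem and in its mirror image. By (21), the error is at least $\ell D^2/16$, as required.

### E.2 Variance

Use functions of the same form with $\ell=\min\{L,\ \sigma\sqrt H/(3\theta D\sqrt{MT})\}$, and let $b=0$. Add $\mathcal N(0,\eta^2\sigma^2)$ noise in each of the last $H-\theta\ge H/2$ steps.

The two replies to $w$ are Gaussian with means $rw\pm(1-r)D$ and common variance at least $H\eta^2\sigma^2/(2M)$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most

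$$T\cdot\frac{4\theta^2\ell^2D^2M}{H\sigma^2}\le\frac49.$$

Pinsker's inequality bounds the total variation distance by $1/2$. Again (21) gives error at least $\ell D^2/16$.

### E.3 Iterate Bias

We construct a reduced problem with minimizer $D$ and $b=0$ that has the following symmetry:

$$\text{the law of }x_H\text{ given }x_0=-w\text{ equals the law of }-x_H\text{ given }x_0=w. \tag{22}$$

This problem and its mirror image have identical reply distributions, so (21) applies for every $T$.

Let $n=\lfloor H/6\rfloor\ge H/12$ and $\omega=1-(1-\eta L)^n\gtrsim\bar\chi$. For a sufficiently small universal constant $c_0\le1/3$, put

$$G=c_0\min\Big\{LD,\ \frac{\eta H\sigma^2\bar\chi}{\theta D}\Big\},\qquad a=\eta\theta G.$$

Then

$$a\le c_0\bar\chi D,\qquad aD\le c_0\eta^2\sigma^2H\bar\chi. \tag{23}$$

A round has the following four phases. They use $\theta+3n\le H$ steps, and any remaining steps have zero gradient and no noise.

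| Phase | Steps | $g_h(x)$ | Noise |
|---|---|---|---|
| 1 | $\theta$ | $\frac L2(x-D)$ clipped to $[-G,G]$ | none |
| 2 | $n$ | $L\min\{x+2D,0\}$ | none |
| 3 | $n$ | $0$ | defined below |
| 4 | $n$ | $L\max\{x-2D,0\}$ | none |

All these functions are nondecreasing, are $L$-Lipschitz, and vanish at $D$. Positive jumps in phase 3 are shortened by phase 4, while negative jumps are not. We tune this bias to hide the pull toward $D$ in phase 1.

**The first phase.** Let $\Phi$ be the map performed by phase 1. It is continuous and strictly increasing, and $|\Phi(w)-w|\le a$. Since $a+2G/L\le D$, we have $\Phi(w)=w+a$ for $w\le0$ and $\Phi(w)=w-a$ for $w\ge2D$. Hence the even part

$$\Xi(w)=\tfrac12\big(\Phi(w)+\Phi(-w)\big)$$

lies in $[0,a]$ and vanishes for $|w|\ge2D$. For $0\le k\le n$, define

$$\varphi_k(w)=\Phi(w)-\frac kn\Xi(w)=\Big(1-\frac k{2n}\Big)\Phi(w)-\frac k{2n}\Phi(-w).$$

Each $\varphi_k$ is an increasing bijection from $(-2D,2D)$ onto $I=(-2D+a,2D-a)$. We have $\varphi_0=\Phi$, and $\varphi_n$ is odd.

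**The noise.** Let $J=(3-\omega)D\ge2D$, which is the image of $3D$ under phase 4. Put $P(w)=2\Xi(w)/(\omega D)$. By (23), $P\le1/2$ when $c_0$ is small. Define $p=p(w)$ by $1-(1-p)^n=P$, so that $P\le np\le2P$.

In step $k=0,\dots,n-1$ of phase 3, there is no noise outside $I$. A point of $I$ equals $\varphi_k(w)$ for a unique $w\in(-2D,2D)$. From this point, the iterate moves

- to $3D$ with probability $p_+$;
- to $-J$ with probability $p-p_+$;
- to $\varphi_{k+1}(w)$ with probability $1-p$.

Here $p_+$ solves

$$3Dp_+-J(p-p_+)=\frac{\Xi(w)}n+p\,\varphi_{k+1}(w).$$

This equation makes the increment centered. Since $0\le\Xi(w)/n\le p\omega D/2$ and $|\varphi_{k+1}(w)|\le2D$, its right side lies in $[-Jp,3Dp]$. Hence $p_+\in[0,p]$. The variance of the increment is at most

$$25pD^2+\Big(\frac{\Xi(w)}n\Big)^2\le26pD^2\le\frac{104\,aD}{n\omega}\lesssim c_0\eta^2\sigma^2,$$

by (23). It is therefore at most $\eta^2\sigma^2$ when $c_0$ is small.

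**The symmetry.** If $|w|\ge2D$, phase 1 moves the iterate by $a$ toward $0$. The iterate stays outside $I$ and receives no noise. Phase 2 acts on the negative side exactly as phase 4 acts on the positive side, so (22) holds.

Now let $|w|<2D$. Phases 2 and 4 fix $I$ pointwise, and an iterate that jumps receives no further noise. Thus $x_H=\varphi_n(w)$ with probability $1-P(w)$. Otherwise $x_H=\pm J$, with probabilities $P_\pm(w)$ whose sum is $P(w)$. Phase 3 preserves the mean, so

$$3DP_+(w)-JP_-(w)+\big(1-P(w)\big)\varphi_n(w)=\Phi(w).$$

Add this identity at $w$ and at $-w$. Since $P$ is even and $\varphi_n$ is odd,

$$(3D+J)\big(P_+(w)+P_+(-w)\big)-2JP(w)=2\Xi(w)=(3D-J)P(w).$$

Hence $P_+(w)+P_+(-w)=P(w)$, that is, $P_+(-w)=P_-(w)$. This proves (22).

Finally, $|g_0|=G$ on $[0,D/3]$. By (21),

$$\mathbb EF(\hat w)-F^*\ge\frac{GD}{24}\gtrsim\min\Big\{LD^2,\ \frac H\theta\,\eta\sigma^2\chi\Big\}.$$

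Together with E.1 and E.2, this proves Theorem 3. ∎
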